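\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lexp}{\mathrel{\dot{\le}}}
\newcommand{\gexp}{\mathrel{\dot{\ge}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}

\title{Conditioning of Random Feature Matrices at Exponential Sample Sizes:\\ Exact Exponents and the Loss of the Second Descent}
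\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random Fourier feature matrices built from $m=e^{\alpha d}$ Gaussian samples and $N=e^{\beta d}$ weights in dimension $d\to\infty$, for arbitrary $\alpha\ne\beta$. When the weights are normalized, we determine the exact exponential rate of the condition number. When the weights are Gaussian, we determine the rate of the largest singular value and the common rate of all but a vanishing fraction of the singular values. Double descent changes its nature at an explicit entropy threshold $\alpha_*$. For $\alpha>\alpha_*$, the effect of the interpolation threshold on the spectrum has algebraic, rather than logarithmic, width. The risk with noisy labels already grows like a power of $m$ at $N=m^{1-c}$, and it grows like a power of $m$ for every $\beta>\alpha$. Thus overparameterization does not restore a bounded risk, and Gaussian equivalence fails at the level of exponents. These conclusions hold for both weight distributions, and for normalized weights we compute the exponent of the noise contribution exactly.
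\end{abstract}

\section{Introduction}

A random feature model is a linear combination of $N$ ridge functions whose weights are drawn once and then frozen \cite{RR}. With Fourier features and $m$ samples, training amounts to solving a linear system with the matrix
\[
\A=\big[\exp(i\langle \bx_j,\bomega_l\rangle)\big]\in\mathbb C^{m\times N}.
\]
Chen and Schaeffer \cite{CS} considered $\bx_j\sim\mathcal N(0,\gamma^2\boldsymbol I_d)$ and $\bomega_l\sim\mathcal N(0,\sigma^2\boldsymbol I_d)$. They proved that $\A$ is well-conditioned once one of $m,N$ exceeds the other by a logarithmic factor, that it is ill-conditioned at $N=m$, and they related this to the double descent of the risk. With $\tau=\gamma\sigma$, their hypothesis has the form
\begin{equation}\label{eq:CS}
\min\{m,N\}\le c\,(1+4\tau^2)^{d/4}.
\end{equation}

Condition \eqref{eq:CS} permits exponentially many samples, but it forces the kernel matrix on the smaller of the two samples to be close to the identity. It therefore leaves open what the condition number and the risk do once the samples interact. We address this question for every exponential growth rate of $m$ and $N$.

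\subsection{Some Related Work}
The closest results are \cite{CS} and its extension to subgaussian and well-separated inputs \cite{CSW}. Both concern kernel matrices near the identity. Nontrivial kernels are understood when $m$ and $N$ are proportional to $d$ \cite{MM,LCM} or polynomial in $d$ \cite{GMMM,MMM,HLM,ZLL}. From \cite{GMMM,MMM} we take the idea of splitting a feature into spherical harmonics and treating the high degrees as a multiple of the identity. Those arguments concern bounded degrees, and the hypercontractive constants used in \cite{MMM} grow exponentially with the degree. Here the relevant degree is proportional to $d$. Exponential sample sizes were considered for kernel density estimation in \cite{BM}, where no matrix is inverted.

We replace hypercontractivity by the theory of random subdictionaries \cite{Tr08,CD}. The passage from a kernel to finitely many features through leverage bounds follows \cite{Avron}, and our bounds for functions vanishing on the sample iterate a sampling argument of the kind used in \cite{KU}. It is known that fluctuating row norms change the spectrum of a sample covariance matrix \cite{EK}, and that this affects tensor features of degree beyond $\sqrt d$ \cite{Ya}. The exponents below quantify such an effect.

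\subsection{Our Contributions}
\begin{itemize}
\item If either the weights or the data are normalized, we find $\lim\frac1d\log\kappa(\A)$ for all $\alpha\neq\beta$ and all $\tau$ (Theorem \ref{thm:norm}). It is explicit on one side of the interpolation threshold. On the other side it is given by a one-dimensional min--max equation.
\item In the model of \cite{CS}, we find the exponents of the top and of the bulk of the spectrum (Theorem \ref{thm:gauss}). Beyond $\alpha_*$ their difference has a square-root cusp at $\beta=\alpha$, which is a double descent curve on the exponential scale.
\item Beyond $\alpha_*$, the noise contribution to the risk diverges algebraically in a range of underparameterized models and for every $\beta>\alpha$ (Theorems \ref{thm:ls} and \ref{thm:mn}). Its exponent is exact for normalized weights.
\end{itemize}

\subsection{Notation}
For nonnegative quantities depending on $d$, the relation $X\lexp Y$ means that, for every $\epsilon>0$, with probability tending to one, $X\le e^{\epsilon d}Y$ holds simultaneously for all values of the free variables. We write $X\doteq Y$ if both $X\lexp Y$ and $Y\lexp X$. For Hermitian matrices we use the semidefinite order. The $\min\{m,N\}$ singular values of $\A$ range from $s_{\min}$ to $s_{\max}$, and $\kappa(\A)=s_{\max}/s_{\min}$. The Euclidean norm is $\|\cdot\|$. The unit sphere $\Sph\subset\mathbb R^d$ carries the uniform probability measure, with $L^2$ norm $\|\cdot\|_2$. Finally, $x_+=\max\{x,0\}$.

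\section{The Exponents}

For $\theta\ge0$ and $r,y>0$, put $\nu=\theta+\frac12$ and
\begin{gather*}
H(\theta)=(1+\theta)\log(1+\theta)-\theta\log\theta,\qquad I(r)=\frac{r^2-1}{2}-\log r,\\
L(\theta,y)=\operatorname{Re}\Big[1+\log y+2\nu\log\frac{\nu+\sqrt{\nu^2-y^2}}{y}-2\sqrt{\nu^2-y^2}\Big],\qquad E=L-H.
\end{gather*}
There are about $e^{dH(\theta)}$ spherical harmonics of degree $\theta d$. The density of $r=\|\bx\|/(\gamma\sqrt d)$ is $e^{-dI(r)+O(\log d)}$ on compact sets, and $\mathbb P(I(r)\ge t)\le 2e^{-dt}$. A plane wave of frequency $yd$ on $\Sph$ has a fraction of about $e^{-dE(\theta,y)}$ of its energy in degree $\theta d$. We write $\theta_a=H^{-1}(a)$, and $r_-(t)\le1\le r_+(t)$ for the solutions of $I(r)=t$.

Differentiation gives
\begin{equation}\label{eq:der}
\partial_\theta L=2\operatorname{arccosh}\max\{1,\nu/y\},\qquad y\,\partial_yL=1-2\sqrt{(\nu^2-y^2)_+}.
\end{equation}
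In particular $L$ is convex in $\theta$, and
\begin{equation}\label{eq:mono}
\text{for }\theta\le\theta',\quad L(\theta',y)-L(\theta,y)\ \text{ is nonnegative and nonincreasing in }y.
\end{equation}
The function $E(\cdot,y)$ is strictly convex, with minimum $0$ at $\theta^\circ(y)=\sqrt{y^2+1/4}-1/2$. The tail exponent $E_+(\theta,y)=\min_{\theta'\ge\theta}E(\theta',y)$ is nonincreasing in $y$. Define the \emph{entropy threshold} and two rate functions by
\[
\alpha_*=H(\theta^\circ(\tau)),\qquad G(a,t)=\min_{I(r)\le t}\big[I(r)+E_+(\theta_a,\tau r)\big],\qquad \ell_t(\theta)=\min_{I(r)\le t}\big[I(r)+L(\theta,\tau r)\big],
\]
and let $\ell=\ell_\infty$. These minima are explicit. By \eqref{eq:der}, $I(r)+L(\theta,\tau r)$ decreases up to
\[
r_\theta=\big(2\sqrt{\nu^2+\tau^4}-2\tau^2\big)^{1/2}
\]
and increases afterwards, and $r_\theta>1$ exactly when $\theta>\theta^\circ(\tau)$. If $a\le\alpha_*$, then $G(a,t)=0$. If $a>\alpha_*$, then $G(a,t)=\ell_t(\theta_a)-a$, and the unique minimizer $r=\min\{r_{\theta_a},r_+(t)\}$ satisfies $\theta^\circ(\tau r)<\theta_a$. In this case $G$ is strictly increasing in $a$, strictly decreasing in $t$ until $t=I(r_{\theta_a})$, and
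\begin{equation}\label{eq:cusp}
G(a,t)=G(a,0)-\Big(\sqrt{(2\theta_a+1)^2-4\tau^2}-1\Big)\sqrt t+O(t)\qquad(t\to0).
\end{equation}

The last exponent is defined by a fixed point. Fix $a>0$, and for $p:[0,\infty)\to[0,\infty)$ set
\begin{equation}\label{eq:T}
\Delta[p](r)=\inf_{\theta\ge0}\big[p(\theta)+E(\theta,\tau r)\big],\qquad
\mathcal Tp(\theta)=\max_{r_-(a)\le r\le1}\big[a-I(r)-L(\theta,\tau r)+\Delta[p](r)\big]_+.
\end{equation}
Informally, a function that vanishes on the sample can keep only a fraction $e^{-dp(\theta)}$ of its coefficient energy in degree $\theta d$. This makes it of squared size $e^{-d\Delta[p](r)}$ at radius $r$, which in turn improves $p$ to $\mathcal Tp$.

\begin{lemma}\label{lem:fix}
The iterates $p^{(q)}=\mathcal T^q0$ increase and converge uniformly to the least fixed point $p_a$ of $\mathcal T$. They are continuous, nonincreasing, and zero on $[\theta_a,\infty)$. The function $\Delta_a=\Delta[p_a]$ is continuous and nonincreasing, and $\Delta_a(r)\le E_+(\theta_a,\tau r)$ with equality at $r=1$. Moreover,
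\begin{equation}\label{eq:adm}
a-I(r)-L(\theta,\tau r)+\Delta_a(r)\le p_a(\theta)\qquad\text{for all }\theta\ge0,\ r>0.
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:fix}.

\section{Condition Number at Exponential Sample Sizes}

\begin{assumption}\label{as}
The parameters $\tau=\gamma\sigma>0$ and $\alpha,\beta>0$ are fixed, $\alpha\ne\beta$, and $m\doteq e^{\alpha d}$, $N\doteq e^{\beta d}$ as $d\to\infty$. All samples and weights are independent, and $\bx_j\sim\mu=\mathcal N(0,\gamma^2\boldsymbol I_d)$. The weights are either \emph{Gaussian}, with law $\mathcal N(0,\sigma^2\boldsymbol I_d)$, or \emph{normalized}, that is, uniform on the sphere of radius $\sigma\sqrt d$.
\end{assumption}

\begin{theorem}[\textbf{Exact Conditioning, Normalized Weights}]\label{thm:norm}
Let Assumption \ref{as} hold with normalized weights. Then the following limits hold in probability.
\begin{enumerate}[(a)]
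\item (\textbf{Underparameterized, $\beta<\alpha$}) We have $s_{\min}^2\doteq m\,e^{-dG(\beta,\alpha-\beta)}$ and
\[
\frac2d\log\kappa(\A)\to(\beta-\ell(0))_++G(\beta,\alpha-\beta).
\]
\item (\textbf{Overparameterized, $\beta>\alpha$}) We have $s_{\min}^2\doteq N\,e^{-d\Delta_\alpha(r_-(\alpha))}$ and
\[
\frac2d\log\kappa(\A)\to(\alpha-\ell(0))_++\Delta_\alpha(r_-(\alpha)).
\]
\end{enumerate}
\end{theorem}

By transposition, Theorem \ref{thm:norm} also gives the condition number for normalized data and Gaussian weights. The next result concerns the model of \cite{CS}.

\begin{theorem}[\textbf{Double Descent Exponents, Gaussian Weights}]\label{thm:gauss}
Let Assumption \ref{as} hold with Gaussian weights. Put $M=\max\{m,N\}$, $a=\min\{\alpha,\beta\}$, $t=|\alpha-\beta|$, and $\alpha_0=\log\frac{1+\sqrt{1+4\tau^2}}2$.
\begin{enumerate}[(a)]
\item $s_{\max}^2\doteq M e^{d(a-\alpha_0)_+}$.
\item For every $\epsilon>0$, the fraction of singular values $s$ with $\big|\frac1d\log(s^2/M)+G(a,t)\big|>\epsilon$ tends to zero in probability.
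\item $s_{\min}^2\gexp Me^{-d\Delta_a(r_-(a))}$. Also, $\kappa(\A)\doteq1$ if and only if $a\le\alpha_0$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Section \ref{sec:cond}.

\begin{remark}
Condition \eqref{eq:CS} stops at $a=\frac14\log(1+4\tau^2)$, which is less than $\alpha_0$, and $\alpha_0<\alpha_*$. For $\tau=1$ these three numbers are about $0.40$, $0.48$ and $1.08$. Between $\alpha_0$ and $\alpha_*$, the top of the spectrum separates from a bulk that still has the exponent of a matrix with independent entries. For fixed $\alpha>\alpha_*$, the exponent of the ratio of $s_{\max}$ to the median singular value rises with $\beta$ to a cusp at $\beta=\alpha$, by \eqref{eq:cusp}. It then falls strictly until $\beta=\alpha+I(r_{\theta_\alpha})$. This descent needs $N/m$ to be a power of $m$.
\end{remark}

\section{Generalization Error}\label{sec:gen}

\subsection{Set-up}
Write $f_{\bc}(\bx)=\sum_lc_l\exp(i\langle\bx,\bomega_l\rangle)$. We observe $y_j=f(\bx_j)+e_j$, where $f\in L^2(\mu)$ is arbitrary and the $e_j$ are i.i.d., centered, independent of everything else, and of variance $\varsigma^2>0$. The trained coefficients are $\bc^\sharp=\A^\dagger\boldsymbol y$. The maximal minors of $\A$ are nonzero real-analytic functions of the inputs, so $\A$ has full rank almost surely. Averaging over the noise gives
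\[
\EE_e\|f-f_{\bc^\sharp}\|_{L^2(\mu)}^2=R_0(f)+\varsigma^2V,\qquad V=\sum_{j=1}^m\|f_{\bc_j}\|_{L^2(\mu)}^2,
\]
where $R_0(f)\ge0$ is the noiseless risk and $\bc_j$ is the $j$-th column of $\A^\dagger$. Thus $\varsigma^2V$ is a lower bound on the risk for every target.

\subsection{Underparameterized Regime, Least Squares}
\begin{theorem}[\textbf{Least Squares, $\beta<\alpha$}]\label{thm:ls}
Let Assumption \ref{as} hold with $\beta<\alpha$. For normalized weights,
\[
V\doteq\frac Nm\,\exp\Big(d\big[G(\beta,\alpha-\beta)-G(\beta,\infty)\big]\Big).
\]
For Gaussian weights, the same relation holds with $\gexp$ in place of $\doteq$.
\end{theorem}
If the rows of $\A$ were replaced by complex Gaussian vectors with the same covariance, the mean of $V$ would be $N/(m-N)$. In contrast, for $\alpha>\alpha_*$ the exponent above tends to $G(\alpha,0)-G(\alpha,\infty)>0$ as $\beta\uparrow\alpha$. For example, if $\tau=1$ and $\theta_\alpha=2$, this limit corresponds to $V\approx m^{0.69}$.

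\subsection{Overparameterized Regime, Min-Norm Interpolation}
\begin{theorem}[\textbf{Loss of the Second Descent}]\label{thm:mn}
Let Assumption \ref{as} hold with $\beta>\alpha>\alpha_*$.
\begin{enumerate}[(a)]
\item For normalized weights, in probability,
\[
\frac1d\log V\to\max_{r_-(\alpha)\le r\le1}\big[\Delta_\alpha(r)-I(r)\big]-G(\alpha,\infty)\ \ge\ G(\alpha,0)-G(\alpha,\infty)>0.
\]
\item For Gaussian weights, there is $c=c(\alpha,\beta,\tau)>0$ such that $\mathbb P(V\ge m^c)\to1$.
\end{enumerate}
\end{theorem}
The exponent in (a) does not depend on $\beta$, and it is at least the exponent just below the interpolation threshold. Theorems \ref{thm:ls} and \ref{thm:mn} are proved in Section \ref{sec:genproof}.

\section{Proofs of the Conditioning Theorems}\label{sec:cond}

Write $\bx_j=\gamma\sqrt d\,r_j\bu_j$ and $\bomega_l=\sigma\sqrt d\,\varrho_l\bw_l$. The directions $\bu_j,\bw_l\in\Sph$ are uniform and independent of the radii, and $\varrho_l=1$ for normalized weights. Let $h_k$ be the dimension of the harmonics of degree $k$, and let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$, so that $h_kQ_k(\langle\bu,\bw\rangle)$ is their reproducing kernel. The plane wave expansion \cite[\S10.23]{DLMF} is
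\[
\varphi_y(\xi):=e^{idy\xi}=\sum_{k\ge0}i^kh_k\psi_k(y)Q_k(\xi),\qquad \psi_k(y)=\Gamma(d/2)\Big(\frac2{dy}\Big)^{d/2-1}J_{k+d/2-1}(dy).
\]
In polar coordinates, $f_{\bc}(r,\bu)=\sum_lc_l\varphi_{\tau r\varrho_l}(\langle\bu,\bw_l\rangle)$, and
\begin{equation}\label{eq:M}
F_{\bc}(r):=\|f_{\bc}(r,\cdot)\|_2^2=\sum_kh_k\sum_{l,l'}c_l\overline{c_{l'}}\,\psi_k(\tau r\varrho_l)\psi_k(\tau r\varrho_{l'})Q_k(\langle\bw_l,\bw_{l'}\rangle).
\end{equation}
The term of each degree $k$ is nonnegative. Put $\lambda_k=\EE\psi_k(\tau r_1)^2$. Then $\sum_kh_k\lambda_k=1$, and Lemma \ref{lem:bessel} gives $\lambda_k\doteq e^{-d\ell(k/d)}$ for $k=O(d)$.

As functions of $y\in\mathbb C$, both $\varphi_y(\xi)$ and $\psi_k(y)$ are entire and bounded by $e^{d|y|}$. By Cauchy's estimates, on bounded sets they differ from their Taylor polynomials of degree $d^2$ by at most $e^{-d^2}$. We call this replacement \emph{Taylor truncation}. Its error is negligible in every estimate below.

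\subsection{The Largest Singular Value}
Let $\Lambda$ be the squared norm of the integral operator with kernel $e^{i\langle\bx,\bomega\rangle}$ between the $L^2$ spaces of the weights and of the data. It is the top eigenvalue of the pointwise positive kernel $\exp(-\gamma^2\|\bomega-\bomega'\|^2/2)$, so it is identified by a positive eigenfunction. For Gaussian weights, $\exp(-\theta^\circ(\tau)\|\bomega\|^2/2\sigma^2)$ is such a function, and $\Lambda=e^{-\alpha_0d}$. For normalized weights the constant is one, and $\Lambda=\lambda_0\doteq e^{-d\ell(0)}$. Testing the first operator on the indicator of $\{1\le\varrho\le1+d^{-2}\}$ shows that $\alpha_0\le\ell(0)$. We claim that in both cases
\begin{equation}\label{eq:smax}
s_{\max}^2\doteq m+N+mN\Lambda .
\end{equation}

Let $\boldsymbol\Sigma=\EE_{\bx}\A^*\A/m$. Given the weights, Lemma \ref{lem:mc} yields $s_{\max}^2\lexp m\|\bo{}ldsymbol\Sigma\|+N$. The matrix $\boldsymbol\Sigma$ is the Gram matrix of $N$ independent unit vectors of $L^2(\mu)$ whose covariance has norm $\Lambda$, so the same lemma gives $\|\boldsymbol\Sigma\|\lexp N\Lambda+1$.

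Conversely, $s_{\max}^2\ge\max\{m,N\}$ by considering one row or column. Suppose $mN\Lambda\ge d(m+N)$, and let $\chi,\chi'$ be top unit singular functions of the operator. The sum $\sum_{j,l}\overline{\chi(\bx_j)}A_{j,l}\chi'(\bomega_l)$ has mean $mN\sqrt\Lambda$. Its variance is at most $mN(m+N)$, since each term has second moment one and terms with no common index are independent. Also $\sum_j|\chi(\bx_j)|^2\lexp m$ and $\sum_l|\chi'(\bomega_l)|^2\lexp N$ by Markov's inequality. Chebyshev's inequality now proves \eqref{eq:smax}.

\subsection{The Bulk and the Underparameterized Regime}
\begin{proof}[Proof of Theorem \ref{thm:norm}(a) and Theorem \ref{thm:gauss}(a),(b)]
The claims about $s_{\max}$ follow from \eqref{eq:smax}. For Gaussian weights we may assume $\beta<\alpha$ by symmetry. Put $t=\alpha-\beta$. Call a column \emph{typical} if $|\varrho_l-1|\le d^{-1/4}$. With probability tending to one, all but $o(N)$ columns are typical. For normalized weights all of them are.

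\emph{Lower bound.} Let $\bc$ be supported on typical columns, and fix a small $\epsilon$ and a large $\Theta$. By Lemma \ref{lem:orth} and a union bound, $[Q_k(\langle\bw_l,\bw_{l'}\rangle)]\succeq\frac12\boldsymbol I$ for all $k/d\in[\theta_\beta+\epsilon,\Theta]$. Keep only the degree $k=\lceil d\max\{\theta_\beta+\epsilon,\theta^\circ(\tau r)\}\rceil$ in \eqref{eq:M}. For this degree $\nu^2\ge\tau^2r^2+\frac14$, so the two-sided estimate in Lemma \ref{lem:bessel}(a) applies. Since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:shell}
F_{\bc}(r)\gexp e^{-dE_+(\theta_\beta,\tau r)}\|\bc\|^2
\end{equation}
for $r$ in any compact subset of $(0,\infty)$.

Let $\mathcal I$ be a compact interval on which $I<t$, and cover it by consecutive intervals $\mathcal J$ of length $d^{-2}$. Lemma \ref{lem:sup} and \eqref{eq:shell} give $\sup_{\mathcal J\times\Sph}|f_{\bc}|^2\lexp N\avg_{\mathcal J}F_{\bc}$. The radial density is comparable to a constant on $\mathcal J$, and the expected number of radii $r_j\in\mathcal J$ exceeds $N$ by an exponential factor. Apply Lemma \ref{lem:mc}, given the weights, to the forms $\boldsymbol 1_{\{r_j\in\mathcal J\}}|f_{\bc}(\bx_j)|^2$, and sum over $\mathcal J$. This yields
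\begin{equation}\label{eq:sample}
\|\A\bc\|^2\gexp m\int_{\mathcal I}F_{\bc}(r)e^{-dI(r)}\,dr .
\end{equation}
Insert \eqref{eq:shell} and let $\mathcal I$ exhaust $\{I<t\}$. We obtain $\|\A\bc\|^2\gexp me^{-dG(\beta,t)}\|\bc\|^2$. This is the required lower bound for at least as many singular values as there are typical columns.

\emph{Upper bound.} Let $\eta\to0$ sufficiently slowly. Delete the atypical columns and the $o(N)$ rows with $I(r_j)>t+\eta$. In each remaining entry, separate the degrees $k\le(\theta_\beta-\eta)d$ from the others. After Taylor truncation the low-degree matrix has rank at most $(d^2+1)\sum_{k\le(\theta_\beta-\eta)d}h_k=o(N)$. By Lemma \ref{lem:bessel}, the high-degree matrix has expected squared Frobenius norm $\lexp mNe^{-dG(\beta,t)}$. By Markov's inequality, all but $N/d$ of its singular values satisfy $s^2\lexp me^{-dG(\beta,t)}$. Hence so do all but $o(N)$ singular values of $\A$.
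\end{proof}

\subsection{The Overparameterized Regime}
Assume $\beta>\alpha$, take $a=\alpha$ in \eqref{eq:T}, and abbreviate $\Delta=\Delta_\alpha$ and $r_-=r_-(\alpha)$. With probability tending to one, all $r_j$ lie in $\mathcal I=\{I\le\alpha+1\}$, and we condition on this. Also $\min_jr_j\to r_-$ in probability.

\begin{lemma}\label{lem:lower}
For either weight distribution, $\A\A^*\gexp N\diag\big(e^{-d\Delta(r_j)}\big)$.
\end{lemma}
\begin{proof}
We first make \eqref{eq:adm} strict by shifting the degrees. Let $\theta'=\theta'(r)$ attain the minimum that defines $\Delta(r)$, and choose $\Theta\ge\sup_{\mathcal I}\theta'$. Substituting $\theta'$ into \eqref{eq:adm} gives $H(\theta')\ge\alpha-I(r)$. For $\delta>0$, let
\[
\eta=\max_{\theta\le\Theta,\ r\in\mathcal I}\big[\partial_\theta L(\theta+\delta,\tau r)-\partial_\theta L(\theta,\tau r)\big],\qquad c=H(\Theta+\delta)-H(\Theta)>0 .
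\]
Define $\tilde p(\theta+\delta)=p_\alpha(\theta)+\eta(\Theta-\theta)$ for $0\le\theta\le\Theta$, and $\tilde\Delta(r)=\min_{[\delta,\Theta+\delta]}[\tilde p+E(\cdot,\tau r)]$. As $\delta\to0$, we have $\eta\to0$ and $\tilde\Delta\to\Delta$ uniformly on $\mathcal I$. We claim that
\begin{equation}\label{eq:strict}
\alpha-I(r)-L(\theta+\delta,\tau r)+\tilde\Delta(r)-\tilde p(\theta+\delta)\le-c\qquad(0\le\theta\le\Theta,\ r\in\mathcal I).
\end{equation}
If $\theta\ge\theta'$, bound $\tilde\Delta(r)$ by its candidate $\theta+\delta$. The left side is then at most $H(\theta')-H(\theta+\delta)\le-c$, by concavity of $H$. If $\theta<\theta'$, use the candidate $\theta'+\delta$. By the choice of $\eta$, the left side is at most
\[
\big[\alpha-I(r)-L(\theta,\tau r)+\Delta(r)-p_\alpha(\theta)\big]+H(\theta')-H(\theta'+\delta)\le-c .
\]

Let $\mathcal J=\{1\}$ for normalized weights and $\mathcal J=[1,1+d^{-2}]$ for Gaussian weights. For $z\in\mathcal J$, the kernel matrix of a weight of radius $z$ is
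\[
\K_z=\Big[\sum_kh_k\psi_k(\tau zr_j)\psi_k(\tau zr_{j'})Q_k(\langle\bu_j,\bu_{j'}\rangle)\Big]_{j,j'} .
\]
Put $P_k=e^{-d\tilde p(k/d)}\le1$ for $k/d\in[\delta,\Theta+\delta]$ and $P_k=0$ otherwise, and set
\[
D(r)=\sum_kP_kh_k\psi_k(\tau zr)^2\doteq e^{-d\tilde\Delta(r)},\qquad b_{j,k}=\Big(\frac{P_kh_k}{D(r_j)}\Big)^{1/2}\psi_k(\tau zr_j).
\]
Lemma \ref{lem:bessel} and \eqref{eq:strict} give $m\,\EE b_{1,k}^2\lexp e^{-cd}h_k$. Multiplying the degree $k$ term of $\K_z$ by $P_k$ decreases the matrix, so Lemma \ref{lem:orth} yields $\K_z\succeq\frac12\diag(D(r_j))$ with probability tending to one, uniformly in $z$. By Fubini's theorem this holds for at least half of the $z\in\mathcal J$, with probability tending to one. Letting $\delta\to0$,
\[
\K:=\avg_{z\in\mathcal J}\K_z\gexp\diag\big(e^{-d\Delta(r_j)}\big)\succeq\diag\big(e^{-dE_+(\theta_\alpha,\tau r_j)}\big).
\]
By Lemma \ref{lem:sup}, every possible column $\boldsymbol a$ with radius in $\mathcal J$ therefore satisfies $\boldsymbol a\boldsymbol a^*\lexp m\K$. The expected sum of these matrices over the columns of $\A$ is $\doteq N\K$. Since $\beta>\alpha$, Lemma \ref{lem:mc} gives $\A\A^*\gexp N\K$.
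\end{proof}

For the matching bound, let the weights be normalized. Then
\[
f_{\bc}(r,\cdot)=\sum_ki^k\psi_k(\tau r)\,\bc^{(k)},\qquad \bc^{(k)}=h_k\sum_lc_lQ_k(\langle\cdot,\bw_l\rangle).
\]
Lemma \ref{lem:mc}, applied in each space of harmonics, gives
\begin{equation}\label{eq:ck}
\|\bc^{(k)}\|_2^2\lexp(N+h_k)\|\bc\|^2\qquad\text{for }k=O(d).
\end{equation}
Fix $\bar\theta\in(\theta_\alpha,\theta_\beta)$. For $p\ge0$ continuous on $[0,\bar\theta]$ and zero on $(\bar\theta,\infty)$, define
\[
\mathcal E_p(\bc)=N\|\bc\|^2+\sum_{k\le\bar\theta d}e^{dp(k/d)}\|\bc^{(k)}\|_2^2 .
\]
The function $\mathcal Tp$ is of the same type, by \eqref{eq:triv} below.

\begin{lemma}\label{lem:iter}
\begin{enumerate}[(a)]
\item $|f_{\bc}(r,\bu)|^2\lexp e^{-d\Delta[p](r)}\mathcal E_p(\bc)$ for all $\bc$, $r\in\mathcal I$ and $\bu\in\Sph$.
\item $\mathcal E_{\mathcal Tp}(\bc)\lexp\mathcal E_p(\bc)$ for all $\bc$ such that $f_{\bc}$ vanishes at all samples but one.
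\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $k\le\bar\theta d$, use $|\bc^{(k)}(\bu)|^2\le h_k\|\bc^{(k)}\|_2^2$ and Lemma \ref{lem:bessel}(a). By the Cauchy--Schwarz inequality and \eqref{eq:tailsum}, the squared modulus of the remaining part is $\lexp Ne^{-dE_+(\bar\theta,\tau r)}\|\bc\|^2$, and $E_+(\bar\theta,\tau r)\ge\Delta[p](r)$.

(b) Given the weights, the forms $Z_j(\bc)=\boldsymbol 1_{\{r_-\le r_j\le1\}}e^{d\Delta[p](r_j)}|f_{\bc}(\bx_j)|^2$ are independent, and $Z_j\lexp\mathcal E_p$ by (a). For the vectors in question at most one $Z_j(\bc)$ is nonzero, so Lemma \ref{lem:mc} gives $m(\EE Z_1)(\bc)\lexp\mathcal E_p(\bc)$. By orthogonality and Lemma \ref{lem:bessel}(b),
\[
m(\EE Z_1)(\bc)\gexp\sum_{k\le\bar\theta d}\exp\Big(d\max_{r_-\le r\le1}\big[\alpha-I(r)-L(k/d,\tau r)+\Delta[p](r)\big]\Big)\|\bc^{(k)}\|_2^2 .
\]
The positive part in \eqref{eq:T} is supplied by \eqref{eq:ck}.
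\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}(b) and Theorem \ref{thm:gauss}(c)]
Lemma \ref{lem:lower} gives the lower bound on $s_{\min}$ in both theorems, since $\Delta$ is continuous and nonincreasing. For Gaussian weights and $\beta<\alpha$, transpose. If $a\le\alpha_0\le\ell(0)$, then $\mathcal T0=0$, so $\Delta_a=0$ and $\kappa(\A)\doteq1$. If $a>\alpha_0$, then $\kappa(\A)$ is exponentially large by \eqref{eq:smax} and $s_{\min}^2\le M$.

Now let the weights be normalized. The function $f_{\bc_j}$ equals $1$ at $\bx_j$ and vanishes at the other samples. By \eqref{eq:ck}, $\mathcal E_0(\bc_j)\lexp N\|\bc_j\|^2$. Apply Lemma \ref{lem:iter}(b) $q$ times. Since $q$ is arbitrary and $p^{(q)}\to p_\alpha$ uniformly,
\begin{equation}\label{eq:energy}
\mathcal E_{p_\alpha}(\bc_j)\lexp N\|\bc_j\|^2 .
\end{equation}
Lemma \ref{lem:iter}(a) at $\bx_j$ now bounds $\|\bc_j\|^2=((\A\A^*)^{-1})_{j,j}$ from below, and Lemma \ref{lem:lower} bounds it from above. Together,
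\begin{equation}\label{eq:card}
N\|\bc_j\|^2\doteq e^{d\Delta(r_j)}\qquad\text{for all }j.
\end{equation}
Since $s_{\min}^{-2}\ge\max_j\|\bc_j\|^2$, the proof is complete.
\end{proof}

\section{Proofs of the Theorems from Section \ref{sec:gen}}\label{sec:genproof}

The number $V$ is the trace of the form $\|f_{\bc}\|_{L^2(\mu)}^2$ relative to $\|\A\bc\|^2$ on the range of $\A^*$. If the ratio of these forms is at least $\xi$ on an $n$-dimensional subspace of that range, then $V\ge n\xi$. For normalized weights, $\|f_{\bc}\|^2_{L^2(\mu)}=\sum_k\lambda_k\|\bc^{(k)}\|_2^2$. Lemma \ref{lem:bessel} also gives
\begin{equation}\label{eq:lamtail}
\sum_{k\ge\theta_ad}h_k\lambda_k\lexp e^{-dG(a,\infty)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
Put $t=\alpha-\beta$. Integrating \eqref{eq:shell} gives $\|f_{\bc}\|^2_{L^2(\mu)}\gexp e^{-dG(\beta,\infty)}\|\bc\|^2$ for $\bc$ supported on typical columns. We have also shown that $\|\A\bc\|^2\lexp me^{-dG(\beta,t)}\|\bc\|^2$ on a subspace of codimension $o(N)$. Intersecting the two subspaces proves the lower bound for both weight distributions.

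Let the weights be normalized, and let $\B_k$ be the matrix of the form $\|\bc^{(k)}\|_2^2$. It has trace $Nh_k$ and rank at most $h_k$, and
\[
V=\sum_kV_k,\qquad V_k=\lambda_k\tr\big(\B_k(\A^*\A)^{-1}\big)\le Nh_k\lambda_k/s_{\min}^2 .
\]
If $\beta\le\alpha_*$, this gives $V\lexp N/m$, as required. Let $\beta>\alpha_*$. By \eqref{eq:lamtail}, the same estimate gives the claimed bound for the sum over $k\ge\theta_\beta d$. For $\theta=k/d<\theta_\beta$, inequality \eqref{eq:sample} and Lemma \ref{lem:bessel}(b) give $\A^*\A\gexp me^{-d\ell_t(\theta)}\B_k$, and hence
\[
V_k\lexp m^{-1}\exp\big(d[H(\theta)+\ell_t(\theta)-\ell(\theta)]\big).
\]
If $\theta\le\theta^\circ(\tau)$, then $\ell(\theta)\ge H(\theta)$ and $\ell_t(\theta)\le L(\theta^\circ(\tau),\tau)=\alpha_*$, so $V_k\lexp N/m$. For $\theta\ge\theta^\circ(\tau)$, the minimizers for $\ell_t$ and $\ell$ are $\min\{r_\theta,r_+(t)\}$ and $r_\theta$. Since $\partial_\theta L$ is nonincreasing in $y$, the difference $\ell_t-\ell$ is nondecreasing there. The bracket is therefore at most its value $\beta+G(\beta,t)-G(\beta,\infty)$ at $\theta_\beta$.
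\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mn}(a)]
We show that
\begin{equation}\label{eq:L2card}
\|f_{\bc_j}\|^2_{L^2(\mu)}\lexp e^{-d\ell(\theta_\alpha)}N\|\bc_j\|^2\quad\text{for all }j,\text{ with }\doteq\text{ when }r_j\le1.
\end{equation}
This suffices, by \eqref{eq:card}: we have $\ell(\theta_\alpha)=\alpha+G(\alpha,\infty)$, and counting radii in short intervals gives
\[
\sum_je^{d\Delta(r_j)}\doteq\sum_{r_j\le1}e^{d\Delta(r_j)}\doteq\exp\Big(d\max_{r_-\le r\le1}[\alpha-I(r)+\Delta(r)]\Big).
\]
The inequality in the theorem comes from taking $r=1$.

\emph{Upper bound.} We check that $\ell(\theta)+p_\alpha(\theta)\ge\ell(\theta_\alpha)$ for all $\theta$. For $\theta\ge\theta_\alpha$ this is monotonicity of $\ell$, so let $\theta<\theta_\alpha$. For $r\le1$, \eqref{eq:adm} gives
\[
I(r)+L(\theta,\tau r)+p_\alpha(\theta)\ge\alpha+\Delta(r)\ge\alpha+\Delta(1)=L(\theta_\alpha,\tau)\ge\ell(\theta_\alpha).
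\]
For $r>1$, the case $r=1$ and \eqref{eq:mono} give $p_\alpha(\theta)\ge L(\theta_\alpha,\tau r)-L(\theta,\tau r)$, with the same conclusion. Thus \eqref{eq:energy} controls the degrees $k\le\bar\theta d$. For $\bar\theta d<k\le\Theta d$, use \eqref{eq:ck}, \eqref{eq:lamtail} and $N\ge m$. For $k>\Theta d$, use $\|\bc^{(k)}\|_2^2\le Nh_k\|\bc\|^2$ and \eqref{eq:lamtail} with $\Theta$ large, noting that $G(a,\infty)\to\infty$ as $a\to\infty$.

\emph{Lower bound.} Fix $\epsilon>0$. Choose $\bar\theta\in(\theta_\alpha,\theta_\beta)$ with $\ell(\bar\theta)\le\ell(\theta_\alpha)+\epsilon/2$, and put
\[
\eta=\min\{\epsilon/2,\ E(\bar\theta,\tau)-E(\theta_\alpha,\tau)\},\qquad \hat p^{(q)}=p^{(q)}+\eta\boldsymbol 1_{[0,\bar\theta]} .
\]
Here $\eta>0$ because $\alpha>\alpha_*$. By \eqref{eq:mono}, $E(\theta,\tau r)\ge E(\theta_\alpha,\tau r)+\eta$ for $\theta\ge\bar\theta$ and $r\le1$. Hence $\Delta[\hat p^{(q)}]=\Delta[p^{(q)}]+\eta$ on $(0,1]$, and so $\hat p^{(q+1)}\le\max\{\mathcal T\hat p^{(q)},\hat p^{(0)}\}$.

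Suppose that $r_j\le1$ and $\|f_{\bc_j}\|_{L^2(\mu)}^2\le e^{-d(\ell(\theta_\alpha)+\epsilon)}N\|\bc_j\|^2$. Then $\mathcal E_{\hat p^{(q)}}(\bc_j)\lexp N\|\bc_j\|^2$ for $q=0$, and by Lemma \ref{lem:iter}(b) for every fixed $q$. Take $q$ so large that $p^{(q)}\ge p_\alpha-\eta/2$. Lemma \ref{lem:iter}(a) and \eqref{eq:card} give
\[
1=|f_{\bc_j}(\bx_j)|^2\lexp e^{-d(\Delta(r_j)+\eta/2)}N\|\bc_j\|^2\lexp e^{-d\eta/2}.
\]
These estimates hold simultaneously in $j$. So with probability tending to one there is no such $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mn}(b)]
The idea is to show that many interpolants attain an upper bound at radius one, and to deduce from analyticity that they grow exponentially outside that sphere. Put $t=\beta-\alpha$. For complex $z$ with $|z-1|\le\frac12$, let $F_{\bc}(z)=\|f_{\bc}(z,\cdot)\|_2^2$ and
\[
U(z)=\beta-\min\{I(\varrho)+E(\theta,\tau z\varrho):\ I(\varrho)\le t,\ \theta\ge\theta_\alpha\}.
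\]
The function $U$ is continuous, and $U(1)=\beta-G(\alpha,t)$. At $z=1$ the minimizer $(\varrho_0,\theta_\alpha)$ is unique, and $\theta^\circ(\tau\varrho_0)<\theta_\alpha$. Minimizers for nearby $z$ converge to it as $z\to1$. Near it, $L$ is the real part of a holomorphic function of $y$ that is real on the real axis. Thus \eqref{eq:der} gives
\begin{equation}\label{eq:U}
U(z)\le U(1)+b\operatorname{Re}(z-1)+o(|z-1|),\qquad b=\sqrt{(2\theta_\alpha+1)^2-4\tau^2\varrho_0^2}-1>0 .
\end{equation}

\emph{Step 1: a large subspace.} Fix $\epsilon>0$, let $\eta\to0$ slowly, and put $\mathcal J=[1-d^{-1/4},1+d^{-1/4}]$. Write $f_{\bc}=f_{\bc}^{\le}+f_{\bc}^>$, splitting at degree $(\theta_\alpha+\epsilon)d$. We restrict $\bc$ to successively smaller subspaces of the $m$-dimensional range of $\A^*$. At the cost of $o(m)$ dimensions, we impose the following:
\begin{itemize}
\item $\|\A\bc\|^2\doteq e^{dU(1)}\|\bc\|^2$, using Theorem \ref{thm:gauss}(b);
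\item $f_{\bc}(\bx_j)=0$ if $r_j\notin\mathcal J$, and $c_l=0$ if $I(\varrho_l)>t+\eta$;
\item the Taylor truncation of $f_{\bc}(z,\cdot)$ has no harmonics of degree at most $(\theta_\alpha-\eta)d$.
\end{itemize}
Next we use three times that a nonnegative form of trace $S$ is at most $10S/m$ times the squared norm on a subspace of codimension at most $m/10$. In the first two uses the form is restricted to the coordinates with $I(\varrho_l)\le t+\eta$.

First, take the part of $F_{\bc}(z)$ of degree above $(\theta_\alpha-\eta)d$, multiply it by $e^{-dU(z)}$, and integrate over $|z-1|\le\frac12$. By Lemma \ref{lem:bessel} this form has expected trace $\lexp1$. The sub-mean value inequality on discs of radius $1/d$ then allows us to assume
\begin{equation}\label{eq:up}
mF_{\bc}(z)\lexp e^{dU(z)}\|\bc\|^2\qquad(|z-1|\le\tfrac14).
\end{equation}
Second, the form $\sum_{r_j\in\mathcal J}|f_{\bc}^>(\bx_j)|^2$ has expected trace $\lexp mNe^{-dG(H(\theta_\alpha+\epsilon),t)}$. Since $G(\cdot,t)$ is strictly increasing beyond $\alpha_*$, we may assume that it is at most $\frac14\|\A\bc\|^2$.

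Third, consider the functions on $\mathcal J\times\Sph$ that are polynomials of degree at most $d^2$ in $r$ and have harmonic degree at most $(\theta_\alpha+\epsilon)d$. Their squared supremum is $\lexp e^{dH(\theta_\alpha+\epsilon)}$ times their mean square. Relative to the mean square, the sum of squares over the samples thus has trace $\lexp me^{dH(\theta_\alpha+\epsilon)}$. Applying this to the Taylor truncation of $f_{\bc}^\le$, we may assume
\begin{equation}\label{eq:low}
e^{dU(1)}\|\bc\|^2\lexp\sum_{r_j\in\mathcal J}|f^\le_{\bc}(\bx_j)|^2\lexp e^{dH(\theta_\alpha+\epsilon)}\max_{\mathcal J}F_{\bc}.
\end{equation}
The remaining subspace has dimension at least $m/2$.

\emph{Step 2: growth.} For nonzero $\bc$ in this subspace, the function
\[
v(z)=\frac1d\log\frac{mF_{\bc}(z)}{\|\bc\|^2}-U(1)-b\operatorname{Re}(z-1)
\]
is subharmonic, since $z\mapsto f_{\bc}(z,\cdot)$ is holomorphic with values in $L^2(\Sph)$. Consider the disc $|z-1|<2\delta$ slit along $[1+\delta/2,1+\delta]$. Seen from any point within $\delta/4$ of $1$, the slit has harmonic measure at least an absolute constant $c_0>0$. By absolute continuity and Harnack's inequality, a subset of the slit with harmonic measure at least $c_0/2$ has length at least $c_1\delta$, for an absolute $c_1>0$.

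Put $\zeta=c_0b/20$. Choose $\delta<\min\{b,1\}/8$ small, and then $\epsilon$ small. By \eqref{eq:U}--\eqref{eq:low}, we have $v\le\zeta\delta$ on the disc, and $v\ge-\zeta\delta$ at some point of $\mathcal J$. If $v\le-b\delta/4$ on a part of the slit with harmonic measure $c_0/2$ from that point, the value there would be at most $\zeta\delta-c_0b\delta/8<-\zeta\delta$. Hence $v>-b\delta/4$ on a subset of the slit of length at least $c_1\delta$. On this subset, $mF_{\bc}(r)\ge e^{d(U(1)+b\delta/4)}\|\bc\|^2$ and $I(r)\le\delta^2\le b\delta/8$. Integration gives
\[
\|f_{\bc}\|^2_{L^2(\mu)}\gexp m^{-1}e^{db\delta/8}\|\A\bc\|^2
\]
on a subspace of dimension at least $m/2$. Thus $V\gexp e^{db\delta/8}$.
\end{proof}

\section{Discussion}

Once the smaller sample outnumbers the harmonics that carry the energy of a feature, the small singular values are governed by the tail of the harmonic expansion. Changing the radius from $1$ to $1+\delta$ gains a factor $e^{cd\delta}$ in this tail and costs only about $e^{-d\delta^2}$ in probability. Atypical radii therefore dominate. A spherical layer contributes to the bulk of the spectrum only if it contains at least $\min\{m,N\}$ points, whereas every layer contributes to the risk. This discrepancy produces the cusp, the algebraic width of the peak, and the failure of Gaussian equivalence.

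Several cases remain open. We do not treat the critical line $\alpha=\beta$, or the min-norm risk for $\alpha\le\alpha_*$, and we do not compute the noiseless risk $R_0(f)$. When both inputs are Gaussian, the exponent of the very smallest singular value is in general only bracketed by Theorem \ref{thm:gauss}, and our estimates for $V$ are lower bounds. In that model each harmonic carries an infinite-dimensional space of radial profiles, and we expect \eqref{eq:T} to be replaced by a free boundary problem.

\appendix
\section{Key Lemmata}

\begin{lemma}[Matrix Chernoff bounds, {\cite[Theorems 5.1.1 and 7.2.1]{Tr15}}]\label{lem:mc}
Let $\boldsymbol Z_j$ be independent matrices of dimension $e^{O(d)}$ with $0\preceq\boldsymbol Z_j\preceq\B$, where $\B$ is fixed and positive definite. For large $d$, with probability at least $1-e^{-d^3/10}$,
\[
\tfrac12\sum_j\EE\boldsymbol Z_j-d^3\B\preceq\sum_j\boldsymbol Z_j\preceq2\sum_j\EE\boldsymbol Z_j+d^3\B .
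\]
Also, if $n$ i.i.d. unit vectors in a separable Hilbert space have second moment operator of norm $\Lambda\ge e^{-O(d)}$, their Gram matrix has norm $\lexp n\Lambda+1$.
\end{lemma}
For the first form, add $d^3$ deterministic copies of $\B$ to the sum and normalize its mean to the identity. The second is the intrinsic dimension bound, with intrinsic dimension $1/\Lambda$, applied to finite-dimensional projections.

\begin{lemma}[Bessel exponents]\label{lem:bessel}
Extend $L(\theta,y)$ to $\operatorname{Re}y>0$ using principal branches; the extension is continuous. The following hold uniformly for $y$ in compact subsets of this half-plane and, in (a) and (b), for $\theta=k/d$ bounded.
\begin{enumerate}[(a)]
\item $h_k\doteq e^{dH(\theta)}$ and $|\psi_k(y)|^2\lexp e^{-dL(\theta,y)}$. The latter holds with $\doteq$ if $y$ is real and $\nu-y$ is bounded below by a positive constant.
\item For real $y$, a nondegenerate compact interval $\mathcal I\subset(0,\infty)$ and a continuous function $g$,
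\[
\int_{\mathcal I}\psi_k(y)^2e^{dg(y)}dy\doteq e^{d\max_{\mathcal I}[g-L(\theta,\cdot)]},\qquad
\sum_{k/d\in\mathcal I}\psi_k(y)^2e^{dg(k/d)}\doteq e^{d\max_{\mathcal I}[g-L(\cdot,y)]} .
\]
\item For every $C$ there is $\Theta$ with $\sum_{k>\Theta d}h_k|\psi_k(y)|\le e^{-Cd}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Stirling's formula gives the estimate for $h_k$ and $|\Gamma(d/2)(2/dy)^{d/2-1}|^2\doteq(e|y|)^{-d}$. The uniform Airy expansion \cite[\S10.20]{DLMF} gives, as $n\to\infty$ and locally uniformly in $\operatorname{Re}z>0$,
\[
|J_n(nz)|\le n^{O(1)}\Big|\frac{z\exp\sqrt{1-z^2}}{1+\sqrt{1-z^2}}\Big|^n .
\]
Debye's expansion \cite[\S10.19(ii)]{DLMF} gives the reverse bound on compact subsets of $0<z<1$. This proves (a).

On compact subsets of $z>1$, Debye's expansion gives $J_n(nz)$ as $n^{-1/2}(\cos\chi+O(1/n))$ times a factor of order one. The phase $\chi$ has $y$-derivative of order $d$. It changes by $-\arccos(\nu/y)+o(1)$ when $k$ increases by one. Thus $\cos^2\chi$ is bounded below on average over each fixed interval of $y$, and over each pair of consecutive $k$. Laplace's method proves (b), where for the lower bound we use a near-maximizer with $y\neq\nu$.

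Part (c) follows from $h_k\le2^{k+d}$ and $|\psi_k(y)|\le(d|y|/2)^ke^{d|y|}/k!$, a consequence of \cite[(10.14.4)]{DLMF}.
\end{proof}

\begin{lemma}[Near orthogonality]\label{lem:orth}
Fix $c,\delta,\Theta>0$. Let $(b_{j,k})_{\delta d\le k\le\Theta d}$, $1\le j\le n$, be i.i.d. real unit vectors, independent of the i.i.d. uniform points $\bu_j\in\Sph$. If $n\,\EE b_{1,k}^2\le e^{-cd}h_k$ for all $k$, then, outside an event of exponentially small probability,
\[
\Big[\sum_kb_{j,k}b_{j',k}Q_k(\langle\bu_j,\bu_{j'}\rangle)\Big]_{j,j'}\succeq\tfrac12\boldsymbol I .
\]
\end{lemma}
\begin{proof}
We use the following result \cite[Theorem 3.1]{CD}; see also \cite{Tr08}. There is an absolute $c_2>0$ with this property. If the Gram matrix $\boldsymbol G$ of $n'$ real unit vectors has off-diagonal entries of modulus at most $c_2/\log n'$, and $n\|\boldsymbol G\|\le c_2n'/\log n'$, then a uniformly random principal $n\times n$ submatrix is within $\frac12$ of the identity in norm with probability $1-O(1/n')$.

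Our matrix is the Gram matrix of the unit vectors $\sum_kb_{j,k}\sqrt{h_k}\,Q_k(\langle\bu_j,\cdot\rangle)\in L^2(\Sph)$. Their second moment operator acts as $\EE b_{1,k}^2/h_k$ on degree $k$. Draw $n'=\lfloor ne^{cd}\rfloor$ such vectors, and note that $n'\le\sum_kh_k=e^{O(d)}$. By Lemma \ref{lem:mc} their Gram matrix has norm at most $2+d^3$.

A union bound over spherical caps gives a constant $\xi_0<1$ such that all the inner products $|\langle\bu_j,\bu_{j'}\rangle|$, $j\ne j'$, are at most $\xi_0$, outside an exponentially unlikely event. Laplace's integral \cite[\S18.10]{DLMF} reads $Q_k(\xi)=\EE(\xi+i\sqrt{1-\xi^2}\,Z)^k$, where $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $|\xi|\le\xi_0$ and $k\ge\delta d$ it gives
\[
|Q_k(\xi)|\le\Big(\frac{1+3\xi_0^2}4\Big)^{\delta d/2}+\mathbb P(|Z|>\tfrac12),
\]
which is exponentially small. By the Cauchy--Schwarz inequality, so are all off-diagonal entries. The quoted result applies, and the random submatrix has the law of our matrix.
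\end{proof}

\begin{lemma}[Uniform bounds]\label{lem:sup}
Let $n\doteq e^{ad}$ with $a>0$, let $\bu_1,\dots,\bu_n$ be independent and uniform on $\Sph$, and let $y_1,\dots,y_n$ be deterministic. Suppose that the $y_j$ and the free variables $z,z_0$ range over a fixed compact subset of $(0,\infty)$. For fixed $0<\theta\le\theta_a$, let $\varphi_y^>$ be the part of $\varphi_y$ of degree above $\theta d$. Then, for all $z$ and $\bw\in\Sph$,
\begin{equation}\label{eq:tailsum}
\sum_je^{dE_+(\theta,zy_j)}\big|\varphi^>_{zy_j}(\langle\bu_j,\bw\rangle)\big|^2\lexp n .
\end{equation}
Moreover, for all $\bv\in\mathbb C^n$, and for $\mathcal J=\{z_0\}$ or $[z_0,z_0+d^{-2}]$, the function $g(z,\bw)=\sum_jv_j\varphi_{zy_j}(\langle\bu_j,\bw\rangle)$ satisfies
\[
\sup_{\mathcal J\times\Sph}|g|^2\lexp n\Big(\avg_{z\in\mathcal J}\|g(z,\cdot)\|_2^2+\sum_j|v_j|^2e^{-dE_+(\theta_a,z_0y_j)}\Big).
\]
\end{lemma}
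\begin{proof}
We first show that $\sup_{[-1,1]}|\varphi_y^>|^2\lexp e^{d(H(\theta)-E_+(\theta,y))}$. If $\theta\le\theta^\circ(y)$, this follows from $|\varphi_y|=1$ and $|\varphi_y-\varphi^>_y|^2\le\sum_{k\le\theta d}h_k$.

Let $\theta>\theta^\circ(y)$. The degree $k$ term has squared modulus $\lexp e^{dW(k/d)}$, where $W=H-E(\cdot,y)$ is concave. If $W'(\theta)\le0$, sum the terms with $k>\theta d$. Otherwise $W$ increases on $[0,\theta]$, and $W(\theta)\ge W(\theta^\circ(y))>0$. In that case bound $|\varphi_y^>|$ by $1$ plus the terms with $k\le\theta d$. Both cases give $|\varphi^>_y|^2\lexp e^{dW(\theta)}$, as claimed.

Hence the summands in \eqref{eq:tailsum} are independent and bounded by $ne^{o(d)}$. By Lemma \ref{lem:bessel} their means are $\lexp1$. The scalar case of Lemma \ref{lem:mc} bounds the sum at a fixed $(z,\bw)$ with failure probability $e^{-d^3/10}$. The sum is $e^{O(d)}$-Lipschitz in $(z,\bw)$, so a net of size $e^{O(d^2)}$ proves \eqref{eq:tailsum}.

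For the second claim take $\theta=\theta_a$. The squared modulus of the low-degree part of $g(z,\cdot)$ is $\lexp n\|g(z,\cdot)\|_2^2$. The high-degree part is bounded by the Cauchy--Schwarz inequality and \eqref{eq:tailsum}. Finally, a polynomial of degree $d^2$ with values in a Hilbert space has squared supremum on an interval at most $(d^2+1)^2$ times its mean square, by expansion in Legendre polynomials. Applying this to the Taylor truncation of $z\mapsto g(z,\cdot)$ replaces $\sup_{\mathcal J}\|g(z,\cdot)\|_2^2$ by the average.
\end{proof}

\section{Proof of Lemma \ref{lem:fix}}\label{app:fix}
The map $\mathcal T$ is monotone, so the iterates increase. Using $\theta$ as a candidate in the definition of $\Delta[p]$ gives
\begin{equation}\label{eq:triv}
a-I(r)-L(\theta,\tau r)+\Delta[p](r)\le p(\theta)+a-I(r)-H(\theta).
\end{equation}
By induction, the iterates vanish on $[\theta_a,\infty)$. By \eqref{eq:der} they are nonincreasing and have a common Lipschitz constant on $[0,\theta_a]$. They therefore converge uniformly to a fixed point, which is the least one by monotonicity.

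Since $p_a$ is nonincreasing, $\Delta_a(r)=\min_{\theta\le\theta_a}[p_a(\theta)+E_+(\theta,\tau r)]$. Hence $\Delta_a$ is continuous, nonincreasing, and at most $E_+(\theta_a,\tau r)$.

Inequality \eqref{eq:adm} holds for $r_-(a)\le r\le1$ by the fixed point equation. It holds for $r<r_-(a)$, and for $\theta\ge\theta_a$, by \eqref{eq:triv}. Let $\theta'$ minimize $p_a+E(\cdot,\tau)$. Then \eqref{eq:adm} at $(\theta',1)$ gives $\theta'\ge\theta_a$, and so $\Delta_a(1)=E_+(\theta_a,\tau)$. In the remaining case $r>1$ and $\theta<\theta_a$, property \eqref{eq:mono} gives
\[
\Delta_a(r)-L(\theta,\tau r)\le L(\theta',\tau r)-L(\theta,\tau r)-H(\theta')\le\Delta_a(1)-L(\theta,\tau),
\]
which reduces \eqref{eq:adm} to the case $r=1$. \qed

\end{document}
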